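# On the generic observability of Kronecker products in networked estimation: An $S$-rank dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single time-scale networked estimation leads to the pair $(W\otimes A,D)$, where $W$ is a stochastic fusion matrix, $A$ is the system matrix, and $D$ records which agent measures which state. We ask when this pair is observable for almost all $W$ and $A$ with given sparsity patterns. The entries of a Kronecker product are dependent, so the classical graph test does not answer this question. We classify the problem for sensors that each measure one state and for networks whose cyclic components are aperiodic.

Let $\delta_W$ and $\delta_A$ be the structural rank ($S$-rank) deficiencies of the factors. When $\delta_W\delta_A\le1$, we give necessary and sufficient graph conditions that can be checked in polynomial time. For every fixed pair with $\delta_W\delta_A\ge2$, we prove that the problem is polynomial-time equivalent to symbolic determinant identity testing. A deterministic polynomial-time criterion for any such pair would therefore imply new circuit lower bounds. Our construction also proves this equivalence for generic finite completability of matrices of any fixed rank $r\ge3$, and for erasure correction in generic tensor codes with three checks per row and two per column.

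## I. Introduction

In networked estimation, several agents track a dynamical system although none of them can observe it alone. When they communicate only once per time-step, the communication topology enters the error dynamics. For the estimators of [1], [3], it does so through the matrix $W\otimes A$, and the observability of $(W\otimes A,D)$ is the premise on which gains are designed.

Doostmohammadian and Khan [1] proposed to settle this premise from sparsity patterns alone. They applied Lin's structural test [4], [5] to the digraph of $W\otimes A$ and derived rules for topology design and sensor placement that depend on the $S$-rank of $A$. They later gave sufficient conditions for general Kronecker composite networks [2]. Lin's test, however, treats the nonzero entries as independent, whereas each weight and each system parameter is repeated many times in $W\otimes A$. The test is therefore only necessary. It is natural to ask for the correct graph criterion.

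We show that the answer depends on the product of the two $S$-rank deficiencies. Throughout, each sensor measures one state and the cyclic components of the network are aperiodic.

If $\delta_W\delta_A\le1$, generic observability is characterized by paths, matchings and connectivity. This case includes all networks in which every agent weighs its own estimate, as in [1]. There we obtain an exact criterion, and it contains a disjoint-paths condition that is absent from [1].

If $\delta_W\delta_A\ge2$, the problem is equivalent to deciding whether an arbitrary symbolic determinant vanishes identically. That problem goes back to Edmonds [15]. It has a fast randomized algorithm, but an efficient deterministic one, or even short certificates of vanishing, would prove circuit lower bounds [16]. In this range the hard instances have agents without self-loops, and the difficulty lies at the eigenvalue zero. When $A$ is also stochastic, we show that the same difficulty occurs at the eigenvalue one, with all self-loops present.

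Algebraic tests for numerically specified Kronecker networks are given in [7]. Park and Martins [6] choose weights for which the nonzero eigenvalues of $W\otimes A$ factor uniquely, and we use this idea for the nonzero modes. The zero mode turns out to be an instance of the bipartite rigidity problem of Kalai, Nevo and Novik [8]. That problem, which has two dimension parameters $(a,b)$, also underlies low-rank matrix completion [9], [10] and maximally recoverable tensor codes [11], [12]. For generic vectors, combinatorial descriptions are known when $\min(a,b)=1$ [13] and when $a=b=2$ [14]. We prove that every other fixed pair of positive dimensions is equivalent to symbolic determinant identity testing. We are not aware of a published hardness result for these cases.

The proof adapts the ruler constructions of von Staudt, familiar from Mnëv's universality theorem [19]. The obstacle is that generic vectors satisfy no special incidences, so the constructions must be carried out by the choice of measurements alone.

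Section II collects the background, Section III states the problem, and Section IV gives the assumptions and isolates the zero mode. Section V proves the dichotomy. Section VI derives its consequences, Section VII gives examples, and Section VIII concludes.

## II. Background and Preliminaries

### A. Graph notations

The digraph $G_B$ of a square matrix $B$ has an edge $j\to i$ when $b_{ij}\ne0$. We then say that $i$ *reads* $j$. Paths of length zero are allowed.

A strongly connected component (SCC) is *cyclic* if it contains a cycle, possibly a self-loop. It is *aperiodic* if its cycle lengths have greatest common divisor one. It is a *source* if no edge enters it from outside. For an SCC $K$, we write $B_K$ for its diagonal block and $\mathrm{Desc}(K)$ for the set of vertices reachable from $K$.

### B. Structured systems theory

A structured matrix has fixed zeros, and its other entries are free. Its $S$-rank is its maximum rank, which is computed by bipartite matching. The *deficiency* $\delta_B$ of a square structured matrix is its size minus its $S$-rank.

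Lin's test [4], [5] says that a pair $(B,C)$ with independent free entries is generically observable exactly when every state has a path to an output and $\left[\begin{smallmatrix}B\\C\end{smallmatrix}\right]$ has full column $S$-rank. We also use the following standard result.

**Lemma 1 ([18]).** *Let the nonzero entries of $B$ and $F$ be algebraically independent over $\mathbb Q$. Add to $G_B$ an input vertex $l$ for each column of $F$, with an edge $l\to i$ when $f_{il}\ne0$. The rows of $(I-B)^{-1}F$ indexed by a set $R$ have rank equal to the maximum number of vertex-disjoint paths from the inputs to $R$.*

### C. Symbolic determinants

An instance of *symbolic determinant identity testing* (SDIT) is a square matrix $M$ whose entries are affine forms in $t_1,\dots,t_L$ with integer coefficients. The question is whether $\det M\not\equiv0$. The *nullity* of $M$ is taken over the field of rational functions. We call two problems *equivalent* if each has a deterministic polynomial-time many-one reduction to the other.

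**Theorem 1 (Kabanets and Impagliazzo [16]).** *If the matrices with $\det M\equiv0$ can be recognized in nondeterministic polynomial time, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Q$.*

Put $t_0=1$. An *elementary system* consists of $m$ distinct equations in $m$ unknowns $\sigma_1,\dots,\sigma_m$. Each equation has one of the forms

$$\sigma_p=0,\qquad \sigma_p=t_l\sigma_q,\qquad \sigma_r=\sigma_p+\sigma_q, \tag{1}$$

with $p,q,r$ distinct and $0\le l\le L$.

**Lemma 2.** *From $M$ one can construct, in polynomial time, an elementary system with the same nullity over every field. It contains at least one equation of the form $\sigma_p=t_0\sigma_q$.*

*Proof.* Compute the entries of $M\sigma$ from those of $\sigma$ by copying, addition, subtraction and multiplication by variables. Integer multiples are obtained by repeated doubling, and copies keep the indices distinct. Each step introduces one unknown and one equation (1) that determines it. Finally, copy each entry of $M\sigma$ into a new unknown and set that unknown to zero. ∎

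## III. Problem formulation

A system with matrix $A\in\mathbb R^{n\times n}$ is monitored by $N$ agents. In the estimator of [1], each agent averages the predictions of the agents it reads, using a row-stochastic matrix $W$. It then corrects the result with the measurements available to it. Without noise, the stacked error obeys

$$\mathbf e_k=(I-K_kD)(W\otimes A)\mathbf e_{k-1}.$$

Let $S\subseteq\{1,\dots,N\}\times\{1,\dots,n\}$ contain $(i,j)$ when a measurement of state $j$ is available to agent $i$. We then say that $i$ *measures* $j$. With state fusion alone, an agent has only its own sensors. With output fusion, it also has the sensors of the agents it reads.

Identify $\mathbb R^{Nn}$ with the $N\times n$ arrays $Z$. Then $W\otimes A$ acts as $Z\mapsto WZA^T$, and $\ker D$ consists of the arrays that vanish on $S$. By the Popov–Belevitch–Hautus test, the pair is observable exactly when no eigenvector of this map vanishes on $S$.

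A pair $(W,A)$ is *admissible* if $A$ has its prescribed pattern and $W$ is row-stochastic and positive exactly on its pattern. Observability is the nonvanishing of some minor, so it holds either for almost all admissible pairs or for none. The problem is to decide, from $G_W$, $G_A$ and $S$, whether it holds for almost all.

**Proposition 1.** *Generic observability of $(W\otimes A,D)$ reduces to SDIT.*

*Proof.* Replace one weight in each row of $W$ by one minus the sum of the others. Observability means that the equations

$$Y_k=WZ_k,\qquad Z_{k+1}=Y_kA^T,\qquad Z_k|_S=0\qquad(0\le k<Nn)$$

have only the zero solution. Their coefficient matrix $H$ has affine entries. Over the reals, $H$ has full column rank exactly when $\left[\begin{smallmatrix}I&H\\H^T&0\end{smallmatrix}\right]$ is nonsingular. ∎

## IV. Our approach

### A. Assumptions

We assume the following.

1. Each sensor measures one state.
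2. Every agent reads at least one agent, possibly itself.
3. Every cyclic SCC of $G_W$ is aperiodic.

The pattern of $A$ is arbitrary, and $G_W$ need not be connected. If all agents have self-loops, then the last two assumptions hold and $\delta_W=0$.

### B. The zero mode as a framework

We treat the nonzero eigenvalues and the eigenvalue zero separately. The latter is described by the bipartite rigidity equations of [8].

**Definition 1.** An *$(a,b)$-framework* consists of a measurement set $S$, vectors $u_j$ spanning $\mathbb R^a$, one for each state, and vectors $v_i$ spanning $\mathbb R^b$, one for each agent. Its equations, in the unknowns $\psi_i\in\mathbb R^a$ and $\phi_j\in\mathbb R^b$, are

$$\psi_i\cdot u_j+v_i\cdot\phi_j=0,\qquad (i,j)\in S. \tag{2}$$

Its *defect* is the dimension of the solution space minus $ab$.

Let $U,V,\Psi,\Phi$ have these vectors as rows. The *trivial solutions* are $\Psi=V\Gamma$, $\Phi=-U\Gamma^T$, with $\Gamma\in\mathbb R^{b\times a}$. They form a space of dimension $ab$. The defect is unchanged by changes of basis, and by rescaling any $u_j$ or $v_i$ by a nonzero number.

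**Lemma 3.** *Let the columns of $U$ and $V$ be bases of $\ker A$ and $\ker W$. The defect of the resulting framework equals $\dim(\ker(W\otimes A)\cap\ker D)$.*

*Proof.* The kernel of $W\otimes A$ consists of the arrays $Z=\Psi U^T+V\Phi^T$. Its dimension is $Nn-(N-b)(n-a)=aN+bn-ab$. Hence the map $(\Psi,\Phi)\mapsto Z$ has a kernel of dimension $ab$. Equations (2) say that $Z$ vanishes on $S$. ∎

Rescaling the rows of $W$ does not change its kernel. For the zero mode we may therefore treat the weights as free parameters.

## V. Deciding observability

### A. Nonzero modes

We use the following fact about an algebraically independent set of numbers:

$(*)$ A number that is algebraic over each of two disjoint subsets is algebraic over $\mathbb Q$.

The irreducibility argument in the next lemma is classical; see [17].

**Lemma 4.** *Let the nonzero entries of $B$ be algebraically independent, and let $K$ be a cyclic SCC. Then $B_K$ has a nonzero eigenvalue. Each such eigenvalue is transcendental, is simple for $B$, and has an eigenvector with support exactly $\mathrm{Desc}(K)$. If $K$ is aperiodic, the ratio of two distinct nonzero eigenvalues of $B_K$ is transcendental.*

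*Proof.* Regard $p=\det(I-zB_K)$ as a polynomial in $z$ and the entries. Its monomials correspond to families of vertex-disjoint cycles, so it has positive degree in $z$.

Suppose that $p=p_1p_2$ over $\mathbb C$. Since $p=1$ when all entries vanish, we may assume the same of both factors. Each entry has degree one in $p$ and thus occurs in exactly one factor. Setting the entries of one factor to zero shows that the monomials of the other are monomials of $p$. Hence all edges of a cycle belong to the same factor. Two cycles that share a vertex also belong to the same factor, because otherwise the product of their monomials would occur in $p$. By strong connectivity, one factor is $1$.

By Gauss's lemma, $p$ is irreducible over the field generated by the algebraic numbers and the entries of $B$. Its roots are therefore simple. They are the reciprocals of the nonzero eigenvalues of $B_K$. An algebraic root would give a nontrivial algebraic relation among the entries, so every root is transcendental. By $(*)$, different blocks share no nonzero eigenvalue.

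If two roots have an algebraic ratio $c$, then $p(z)$ and $p(cz)$ share a root. Irreducibility and the common constant term give $p(cz)=p(z)$. Thus $c^\ell=1$ for every cycle length $\ell$, and aperiodicity gives $c=1$.

Finally, let $\mu$ be a nonzero eigenvalue of $B_K$. The vectors supported on $\mathrm{Desc}(K)$ form an invariant subspace, which contains the eigenvector of $\mu$. Suppose that this eigenvector vanishes at $j\in\mathrm{Desc}(K)$, and fix $k\in K$. Then $q(z)=\mathrm{adj}(I-zB)_{jk}$ vanishes at $1/\mu$, so $p$ divides $q$ as a polynomial in all the variables.

Now choose positive entries for which the Perron root $\rho$ of $B_K$ exceeds the spectral radii of the other blocks. The matrix $\mathrm{adj}(I-B/\rho)$ is a nonzero multiple of the product of the right and left eigenvectors of $\rho$. These are positive on $\mathrm{Desc}(K)$ and on $K$, respectively. Hence $q(1/\rho)\ne0=p(1/\rho)$, a contradiction. ∎

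For a cyclic SCC $K$ of $G_A$, let $R_K$ be the set of agents that measure a state in $\mathrm{Desc}(K)$. Consider the following conditions, required for every such $K$.

**(C1)** Every cyclic SCC of $G_W$ has a path to $R_K$.

**(C2)** There are vertex-disjoint paths in $G_W$, one from each source SCC, that end in $R_K$.

**Theorem 2.** *There is a dense set of admissible pairs on which all nonzero eigenvalues of $W\otimes A$ are observable if and only if (C1) and (C2) hold.*

*Proof.* Start from any admissible pair and perturb it slightly, within the patterns, to a pair $(B,A)$ whose nonzero entries are algebraically independent. Divide each source block of $B$ by its Perron root, and call the result $\bar B$. All other blocks have spectral radius less than one. Thus $\bar Bh=h$ for some $h$ close to the all-ones vector, and

$$W=\mathrm{diag}(h)^{-1}\bar B\,\mathrm{diag}(h)$$

is stochastic and close to the original weights. These pairs $(W,A)$ form the dense set. Diagonal similarity preserves supports, so we work with $\bar B$.

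The eigenvalue $1$ of $\bar B$ has one eigenvector for each source SCC. Any other nonzero eigenvalue $\mu$ belongs to a block $K'$ and is algebraic over the entries of $B_{K'}$. It is transcendental by Lemma 4, since in a source block it is a ratio of two distinct eigenvalues. By $(*)$, it belongs to no other block and is simple.

The set $\mathrm{Desc}(K')$ contains no source SCC other than possibly $K'$. The restriction of $\bar B$ to it is therefore a scalar multiple of a matrix with algebraically independent entries. By Lemma 4, the eigenvector of $\mu$ has support $\mathrm{Desc}(K')$.

Two distinct nonzero eigenvalues of $\bar B$ have a transcendental ratio. Within one block this is Lemma 4. For different blocks, an algebraic ratio would make both eigenvalues algebraic by $(*)$, and hence both equal to $1$.

Suppose that $\mu\lambda=\mu'\lambda'\ne0$, where $\mu,\mu'$ are eigenvalues of $\bar B$ and $\lambda,\lambda'$ are eigenvalues of $A$. Then $\mu/\mu'=\lambda'/\lambda$ is algebraic by $(*)$, so $\mu=\mu'$. Since the nonzero eigenvalues of $A$ are simple, the eigenspace of $\mu\lambda$ is

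$$\ker(\bar B-\mu I)\otimes\xi,$$

where $\xi$ is the eigenvector of $\lambda$. Its support is $\mathrm{Desc}(K)$ for a cyclic SCC $K$ of $G_A$, and every such $K$ occurs. A vector $\eta\otimes\xi$ vanishes on $S$ exactly when $\eta$ vanishes on $R_K$.

For $\mu\ne1$, observability means that $\mathrm{Desc}(K')$ meets $R_K$. Every cyclic SCC that is not a source has such an eigenvalue. For source SCCs, (C1) follows from (C2).

For $\mu=1$, an eigenvector equals $z_l$ times the Perron vector on the $l$th source SCC. On the set $T$ of remaining agents it equals $(I-B_{TT})^{-1}Fz$. Here $F$ has the pattern obtained by contracting each source to one input, and the nonzero entries of $F$ and $B_{TT}$ are algebraically independent. If source $l$ meets $R_K$, vanishing on $R_K$ forces $z_l=0$, and we use a path of length zero for that source. Lemma 1, applied to the other sources, shows that $z$ is forced to vanish exactly when (C2) holds. ∎

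### B. The zero mode when $\delta_W\delta_A\le1$

If $\delta_W=1$, let $P$ be the support of the generic kernel vector of $W$. It consists of the columns whose deletion does not lower the $S$-rank. If $\delta_A=1$, define $Q$ in the same way for $A$. Consider three further conditions.

**(C3)** For each agent, the columns of $A$ indexed by the states it does not measure have full column $S$-rank.

**(C4)** For each state, the columns of $W$ indexed by the agents that do not measure it have full column $S$-rank.

**(C5)** If $\delta_W=\delta_A=1$, the bipartite graph with parts $P,Q$ and edge set $S\cap(P\times Q)$ is connected.

**Theorem 3.** *If $\delta_W\delta_A\le1$, the zero mode is generically observable if and only if (C3)–(C5) hold.*

*Proof.* If (C3) or (C4) fails, there is a nonzero unobservable kernel array supported on one row or one column.

If $\delta_W=0$, the kernel consists of the arrays whose rows lie in $\ker A$, so (C3) is sufficient. Likewise, (C4) is sufficient if $\delta_A=0$.

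Let $\delta_W=\delta_A=1$, and assume (C3) and (C4). In (2), these force $\psi_i=0$ for $i\notin P$ and $\phi_j=0$ for $j\notin Q$. The remaining equations are

$$\psi_i/v_i=-\phi_j/u_j,\qquad(i,j)\in S\cap(P\times Q).$$

Their solution space has one dimension for each connected component. The defect is thus zero exactly when (C5) holds. ∎

### C. The zero mode with repeated directions

A *template* is a measurement set together with partitions of the agents and of the states into classes. Assign one generic vector to each class and give it to all members of that class. The defect of the resulting framework is the *generic defect* of the template. A template is *plain* if all its classes are singletons.

The following is the coning operation of [8].

**Lemma 5.** *Add a state, in a class of its own, that every agent measures. The generic $(a+1,b)$-defect of the new template equals the generic $(a,b)$-defect of the old one. The symmetric operation raises $b$. Both operations preserve the equality $|S|=aN+bn-ab$.*

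*Proof.* Let $*$ denote the new state. The map from solutions to $\phi_*\in\mathbb R^b$ is onto, as the trivial solutions show. On its kernel, $\psi_i\cdot u_*=0$ for every $i$. The other equations then form the old framework in $\mathbb R^{a+1}/\langle u_*\rangle$, with generic class vectors. The solution dimension and the product $ab$ both increase by $b$. Both sides of the stated equality increase by $N$. ∎

**Theorem 4.** *Fix $a,b$ with $ab\ge2$. From an SDIT instance $M$ one can construct, in polynomial time, a template whose generic $(a,b)$-defect is the nullity of $M$. It has more than $a$ state classes and more than $b$ agent classes.*

*Proof.* By symmetry and Lemma 5, it suffices to treat $(a,b)=(2,1)$. Replace $M$ by the elementary system of Lemma 2.

The agent classes are singletons, and we rescale every $v_i$ to $1$. The state classes are $h,g,d_0,\dots,d_L$, with unused classes omitted. After a change of basis and rescaling, their vectors are

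$$h=(1,0),\qquad g=(0,1),\qquad d_l=(1,-t_l),$$

where $t_0=1$ and $t_1,\dots,t_L$ are generic.

To *tie* agents $i,i'$ along a class $d$, add a new state of that class, measured by these two agents only. This imposes $\psi_i\cdot d=\psi_{i'}\cdot d$ and determines the unknown of the new state.

Introduce an agent $o$ and remove the trivial solutions by setting $\psi_o=0$. For each $\sigma_p$, introduce an agent $p$ tied to $o$ along $g$. Thus $\psi_p=(\sigma_p,0)$. Implement each equation (1) as follows.

- For $\sigma_p=0$, tie $p$ to $o$ along $h$.
- For $\sigma_p=t_l\sigma_q$, tie a new agent $i$ to $o$ along $h$ and to $q$ along $d_0$. This gives $\psi_i=(0,-\sigma_q)$. Then tie $i$ to $p$ along $d_l$.
- For $\sigma_r=\sigma_p+\sigma_q$, create an agent $i$ with $\psi_i=(0,-\sigma_q)$ in the same way. Tie a new agent $i'$ to $p$ along $h$ and to $i$ along $g$. This gives $\psi_{i'}=(\sigma_p,-\sigma_q)$. Then tie $i'$ to $r$ along $d_0$.

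The normalized solutions of (2) correspond linearly and bijectively to the solutions of the elementary system. The classes $h,g,d_0$ are all used, and there is more than one agent. ∎

### D. The zero mode with generic directions

Theorem 4 uses the same direction many times. In a plain template no direction is repeated. We now show that three dimensions on one side and two on the other allow the measurements to construct the directions that are needed.

**Theorem 5.** *Fix $a,b$ with $\min(a,b)\ge2$ and $\max(a,b)\ge3$. From an SDIT instance $M$ one can construct, in polynomial time, a plain template with $n>a$, $N>b$ and $|S|=aN+bn-ab$ whose generic $(a,b)$-defect is the nullity of $M$. The same template has this property over every infinite field.*

*Proof.* By symmetry and Lemma 5, it suffices to treat $(a,b)=(3,2)$. Replace $M$ by an elementary system with $m$ unknowns.

*Step 1: Anchors and mixers.* Introduce two agents $o,o'$. Every solution differs by a unique trivial solution from one with $\psi_o=\psi_{o'}=0$. We impose this normalization. Choose coordinates and rescale so that

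$$v_{o'}=(0,1),\qquad v_i=(1,s_i)\quad(i\ne o'),$$

where the $s_i$ are distinct.

An *anchor* is a state measured by $o'$. Its unknown has the form $\phi_j=(-\tau_j,0)$. Any other agent $i$ that measures it satisfies

$$\psi_i\cdot u_j=\tau_j. \tag{3}$$

A *mixer* on distinct agents $i,i_1,i_2\ne o'$ consists of three new states, each measured by exactly these agents. Write $v_i=\theta v_{i_1}+(1-\theta)v_{i_2}$, where $\theta\ne0,1$. For each new state, two of its equations determine its unknown. The third says that $\psi_i-\theta\psi_{i_1}-(1-\theta)\psi_{i_2}$ annihilates the vector of that state. The three state vectors form a basis, so the mixer imposes exactly

$$\psi_i=\theta\psi_{i_1}+(1-\theta)\psi_{i_2}. \tag{4}$$

We cannot choose $\theta$, and the construction will not depend on its value.

*Step 2: The base.* Introduce anchors $h,g$ and $f_l,f'_l$ for $0\le l\le L$, all measured by $o$. For $p=1,\dots,m$, introduce an agent $p$ that measures $h$, $g$ and two new anchors $e_p,c_p$.

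In this base framework, each $\psi_p$ is free in the line that annihilates $u_h$ and $u_g$. These choices determine all other unknowns. The solution space $\Sigma$ therefore has dimension $m$. A direct count shows that the normalized base has $m$ more unknowns than equations. Each $\tau_j$ is a linear form on $\Sigma$.

*Step 3: Probes.* A *probe* is a pair $(y,\tau)\in\mathbb R^3\oplus\Sigma^*$ with $y\ne0$. A *gadget attached to $i$* adds agents, states and measurements, and touches the existing framework only at the agent $i\ne o'$ and at the anchors of the base. Call the probe *available* if some gadget has the following properties.

- Given $\sigma\in\Sigma$ and $\psi_i$, its equations are solvable exactly when $\psi_i\cdot y=\tau(\sigma)$.
- In that case its new unknowns are uniquely determined.
- It has one more equation than it has new unknowns.

By (3), each anchor $j$ gives an available probe $(u_j,\tau_j)$, which we also denote by $j$. Its gadget is a single measurement, and we use it only on agents that do not yet measure $j$. Nonzero multiples of available probes are available. The key step is the following rule.

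*Intersection rule.* Let $\pi_k=(y_k,\tau_k)$, $k=1,\dots,4$, be available. Suppose that $\langle y_1,y_2\rangle$ and $\langle y_3,y_4\rangle$ are distinct planes. Then every probe

$$(y,\tau)\in\langle\pi_1,\pi_2\rangle\cap\langle\pi_3,\pi_4\rangle$$

is available.

To prove the rule, introduce new agents $i_1,i_2$. Attach fresh gadgets for $\pi_1,\pi_2$ to $i_1$, attach fresh gadgets for $\pi_3,\pi_4$ to $i_2$, and put a mixer on $i,i_1,i_2$.

Fix $\sigma$. The four gadgets allow $\psi_{i_1}$ and $\psi_{i_2}$ to range over affine lines $L_1$ and $L_2$. Both lines lie in the affine plane

$$\Pi=\{\psi:\psi\cdot y=\tau(\sigma)\}.$$

They are not parallel, because the two planes in the hypothesis are distinct. For every $\theta\ne0,1$, the map

$$L_1\times L_2\to\Pi,\qquad(\psi',\psi'')\mapsto\theta\psi'+(1-\theta)\psi''$$

is therefore a bijection. With (4), this proves the first two properties. The four gadgets contribute four excess equations and the mixer contributes nine equations. The two agents and three states contribute twelve unknowns. This proves the third property.

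*Step 4: Constructing the equations.* We apply the rule in five stages. In each stage the two planes are distinct because the anchor vectors are generic.

(i) The probes $h,g,f_l,f'_l$ have zero second component. Intersecting $\langle h,g\rangle$ with $\langle f_l,f'_l\rangle$ gives an available probe

$$d_l=h+t_lg.$$

Rescale $g$ so that $t_0=1$. The numbers $t_1,\dots,t_L$ are generic, since the pairs $u_{f_l},u_{f'_l}$ are chosen independently.

(ii) The probes $h,g,e_p,c_p$ lie in the three-dimensional space of pairs $(y,\psi_p\cdot y)$. Hence $c_p=\alpha e_p+\beta h+\gamma g$, with all three coefficients nonzero. The probe

$$\alpha e_p+\beta h=c_p-\gamma g$$

is available. Rescale $e_p$ so that this probe is a multiple of $e_p+h$. Let $\sigma_p$ be the second component of the rescaled $e_p$. Then $\sigma_1,\dots,\sigma_m$ are coordinates on $\Sigma$.

(iii) Intersecting $\langle e_p,g\rangle$ with $\langle e_p+h,d_l\rangle$ gives

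$$e_p-t_lg=(e_p+h)-d_l.$$

In particular, $e_p-g$ is available.

(iv) For $p\ne q$, intersecting $\langle e_p,e_q\rangle$ with $\langle e_p-t_lg,\ e_q-g\rangle$ gives

$$e_p-t_le_q=(e_p-t_lg)-t_l(e_q-g).$$

In particular, $e_p-e_q$ is available.

(v) For distinct $p,q,r$, the identity

$$e_p+e_q-e_r=(e_p-e_r)+e_q=(e_q-e_r)+e_p$$

shows that $e_p+e_q-e_r$ is available.

The probes $e_p$, $e_p-t_le_q$ and $e_p+e_q-e_r$ have second components $\sigma_p$, $\sigma_p-t_l\sigma_q$ and $\sigma_p+\sigma_q-\sigma_r$. Their gadgets have bounded size, and their measurement patterns do not depend on the numerical vectors.

*Step 5: Conclusion.* For each equation of the elementary system, attach the corresponding gadget to $o$. Since $\psi_o=0$, this imposes exactly that equation on $\sigma$. All auxiliary unknowns are uniquely determined. The generic defect is therefore the nullity of $M$.

Each of the $m$ gadgets adds one excess equation. The normalized system is thus square, which means that $|S|=3N+2n-6$. Every step is valid for generic vectors over any infinite field. ∎

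### E. Main result

It remains to obtain the vectors of a template from the kernel of a structured matrix.

**Lemma 6.** *Let a set $J$ be partitioned into $c>a\ge1$ classes. One can construct a strongly connected, aperiodic pattern of deficiency $a$ whose vertices are $J$ and $|J|-a$ further vertices. In a basis matrix of its generic kernel, the rows outside $J$ vanish. Up to nonzero scalings, the rows in $J$ are generic vectors of $\mathbb R^a$, one for each class.*

*Proof.* Call the elements of $J$ *leaves* and the further vertices *checks*. Choose a representative of each class. For each other leaf, add a check that reads that leaf and its representative. Add $c-a$ more checks that read all leaves, and call one of them the hub. Let every check, including the hub, also read the hub. Finally, let each leaf read exactly one check, in such a way that every check is read by some leaf.

Every vertex has paths to and from the hub, and the hub has a self-loop. In a kernel vector, the leaf rows force all check coordinates to vanish. The checks of the first kind make each leaf coordinate a fixed nonzero multiple of that of its representative. The other checks impose $c-a$ generic equations on the $c$ representatives. Their solutions form a generic $a$-dimensional subspace of $\mathbb R^c$. ∎

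**Theorem 6 (Dichotomy).** *Under the assumptions of Section IV-A, the following statements hold.*

1. *If $\delta_W\delta_A\le1$, then $(W\otimes A,D)$ is generically observable if and only if (C1)–(C5) hold. These conditions can be checked in deterministic polynomial time.*
2. *For every fixed pair $(\delta_W,\delta_A)$ with $\delta_W\delta_A\ge2$, deciding generic observability is equivalent to SDIT. This holds with or without output fusion, even when both digraphs are strongly connected and aperiodic.*
3. *If both fixed deficiencies are at least two and one is at least three, the equivalence holds even for a fixed family of digraphs determined by $N$ and $n$. Only the sensor placement then varies.*

*Proof.* Observability of the zero mode is a rank condition, so it holds on an open dense set of admissible pairs or nowhere. If (C1)–(C5) hold, Theorems 2 and 3 give an observable admissible pair. If (C1) or (C2) fails, observability fails on a dense set, and hence everywhere. If one of (C3)–(C5) fails, Theorem 3 applies. The conditions require only graph searches, maximum flows and matchings. This proves the first statement.

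For the second, Proposition 1 gives one reduction. For the other, take the template of Theorem 4 with $(a,b)=(\delta_A,\delta_W)$. Apply Lemma 6 to its states to obtain $G_A$, and to its agents to obtain $G_W$.

Give each leaf agent the sensors prescribed by the template, together with sensors on all check states. Let each check agent measure everything that is measured by the leaf agents it reads. With state fusion alone, we give it these sensors. With output fusion, we give it none of its own. Since leaf agents read only check agents, both choices produce the same set $S$.

Conditions (C1) and (C2) hold by strong connectivity, so only the zero mode matters. Any solution of the template extends by zero to the checks. A positive template defect therefore makes the pair unobservable.

Conversely, suppose that the template defect is zero. Each check state has $u_j=0$ and is measured by all leaf agents, so its unknown $\phi_j$ vanishes. The vectors $u_j$ measured by any one leaf agent span $\mathbb R^a$, since otherwise there would be a nontrivial solution supported on that agent. Each check agent has $v_i=0$ and has all the measurements of some leaf agent, so its unknown $\psi_i$ vanishes too. The full defect is zero.

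By Lemma 3 and Theorem 2, the pair is generically observable exactly when $\det M\not\equiv0$.

For the third statement, use Theorem 5 in place of Theorem 4. With singleton classes, the patterns in Lemma 6 can be chosen to depend only on their sizes and deficiencies. ∎

**Remark 1.** In the self-looped setting of [1], the criterion is (C1)–(C3). Conditions (C1) and (C3) correspond to the requirements on Type-$\beta$ and Type-$\alpha$ agents in [1]. Condition (C2) arises because $W$ is stochastic.

When $\delta_W=0$, the criterion also holds for arbitrary structured output rows. Let $H_i$ collect the rows available to agent $i$. Put $i$ in $R_K$ when the pattern of some row of $H_i$ meets $\mathrm{Desc}(K)$, and read (C3) as $S\text{-rank}\left[\begin{smallmatrix}A\\H_i\end{smallmatrix}\right]=n$. The proofs are unchanged, because a generic row does not annihilate an eigenvector whose support it meets.

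## VI. Consequences of the dichotomy

When Lin's test fails, a set of vertices certifies the failure. The next result shows what a counterpart for Kronecker products would entail.

**Corollary 1.** *Fix deficiencies with $\delta_W\delta_A\ge2$. Suppose that generic unobservability has polynomial-size certificates that can be checked in deterministic polynomial time. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Q$.*

*Proof.* Combine Theorems 1 and 6. ∎

This does not say that such certificates do not exist. It says that finding them is as hard as finding them for all symbolic determinants.

A set $S$ of positions is *generically finitely completable in rank $r$* if the entries in $S$ of a generic rank-$r$ matrix admit only finitely many complex rank-$r$ completions.

**Corollary 2.** *For every fixed $r\ge3$, deciding generic finite completability in rank $r$ is equivalent to SDIT.*

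*Proof.* By the Jacobian criterion [9], [10], the property holds exactly when no nonzero tangent vector $\Psi U^T+V\Phi^T$ at a generic matrix $VU^T$ vanishes on $S$. This means that the plain template has generic $(r,r)$-defect zero, so Theorem 5 gives hardness. Conversely, set $\psi_i=0$ for $r$ agents to remove the trivial solutions. The property is then a full-column-rank condition, which reduces to SDIT as in Proposition 1. ∎

The tensor code with $a$ checks per row and $b$ checks per column is

$$\mathcal T(U,V)=\{\Omega:\ \Omega U=0,\ V^T\Omega=0\}.$$

An erasure pattern $S$ is *generically correctable* if, for generic $U$ and $V$, no nonzero codeword is supported on $S$. These are the patterns that a maximally recoverable tensor code must correct [11]. In several cases they are known not to depend on the characteristic of the field [12].

**Corollary 3.** *Fix $a,b$ with $\min(a,b)\ge2$ and $\max(a,b)\ge3$. In characteristic zero, deciding generic correctability is equivalent to SDIT. Moreover, for every prime $p$ there is a pattern that is generically correctable in every characteristic except $p$.*

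*Proof.* The codewords supported on $S$ are the linear dependencies among the equations (2). Correctability is thus a full-row-rank condition, and it reduces to SDIT. When $|S|=aN+bn-ab$, it is equivalent to defect zero, so Theorem 5 gives hardness. For the last assertion, apply Theorem 5 to the $1\times1$ matrix $M=(p)$. ∎

Finally, suppose that the system matrix is also stochastic, as in averaging models of opinion dynamics. Then the hardness reaches a mode on the unit circle.

**Corollary 4.** *Let $W$ and $A$ both be generic row-stochastic matrices on patterns that contain all diagonal entries. With state fusion alone, SDIT reduces to deciding generic detectability of $(W\otimes A,D)$.*

*Proof.* Take the template $S$ of Theorem 5 with $(a,b)=(3,2)$. Let two agents read all agents, and let the others read only themselves. Let three states read all states, and let the others read only themselves. Place sensors on the complement of $S$.

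Let $V^T$ and $U^T$ consist of the nonzero rows of $W-I$ and $A-I$. In both factors the eigenvalue $1$ is semisimple, and all other eigenvalues have modulus less than one. The eigenspace of $W\otimes A$ at $1$ is $\mathcal T(U,V)$. Hence the pair is detectable exactly when no nonzero codeword is supported on $S$.

The matrix $V^T$ has rank two and ranges over a relatively open set of matrices with zero row sums. Every nearby matrix has a kernel vector close to the all-ones vector, so a positive rescaling of its columns returns it to that set. The same is true of $U^T$. These rescalings do not affect correctability. The pair is therefore generically detectable exactly when $S$ is generically correctable, that is, when $\det M\not\equiv0$. ∎

## VII. Illustrative examples

*Example 1: Stochastic weights.* Let $n=1$ and $A=(\lambda)$. Agents 1 and 2 read only themselves. Agent 3 reads all three agents and has the only sensor. The matrix $A$ has full $S$-rank, and every agent has a path to agent 3, so the hypotheses of [1, Theorem 2] hold.

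However, the eigenvalue $\lambda$ of $W\otimes A$ has two independent eigenvectors for every stochastic $W$. One sensor cannot observe this eigenspace. Condition (C2) detects the failure, since the paths from the two sources meet at agent 3.

*Example 2: Repeated parameters.* Let $W$ and $A$ both have the pattern

$$\begin{bmatrix}0&0&0&\times&0\\0&0&0&0&\times\\0&0&0&0&\times\\\times&\times&\times&\times&0\\\times&\times&\times&\times&0\end{bmatrix}.$$

Both deficiencies are one, and $P=Q=\{1,2,3\}$. With state fusion alone, measure every pair except $(1,2)$, $(1,3)$, $(2,1)$ and $(3,1)$. Each unmeasured pair has edges to all four measured pairs in $\{4,5\}^2$, so Lin's test is passed.

Condition (C5) fails, because agent 1 and state 1 form a separate component. If $v$ and $u$ span $\ker W$ and $\ker A$, an unobservable kernel array is

$$Z_{ij}=v_iu_j\,(\mathbf 1_{i=1}-\mathbf 1_{j=1}).$$

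*Example 3: Periodic networks.* Let both digraphs be cycles of length two, and let $S$ contain one pair. Conditions (C1)–(C5) hold, but the product digraph has two components and one of them is unmeasured. Aperiodicity therefore cannot simply be dropped from Theorem 6.

## VIII. Conclusion

For single-state sensors and networks with aperiodic cyclic components, generic observability of $(W\otimes A,D)$ has an exact graph characterization when $\delta_W\delta_A\le1$. For every other fixed pair of deficiencies, it is equivalent to symbolic determinant identity testing. The first case gives an exact criterion for the self-looped networks of [1]. The second identifies the obstacle to a general structural theory of Kronecker networks, and the same obstacle appears in matrix completion from rank three on.

We have not classified periodic networks, general output rows when $\delta_W>0$, or the complexity of plain templates with $a=b=2$. The existence of a block-diagonal stabilizing gain is a separate question that we do not address.

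## References

[1] M. Doostmohammadian and U. A. Khan, "On the genericity properties in networked estimation: Topology design and sensor placement," arXiv:1208.3691, 2012.

[2] M. Doostmohammadian and U. A. Khan, "Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product," arXiv:1912.03470, 2019.

[3] U. A. Khan and A. Jadbabaie, "Networked estimation under information constraints," arXiv:1111.4580, 2011.

[4] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[5] J.-M. Dion, C. Commault, and J. van der Woude, "Generic properties and control of linear structured systems: A survey," *Automatica*, vol. 39, 2003.

[6] S. Park and N. C. Martins, "A class of LTI distributed observers for LTI plants: Necessary and sufficient conditions for stabilizability," arXiv:1401.0926, 2014.

[7] Y. Hao, Q. Wang, Z. Duan, and G. Chen, "Controllability of Kronecker product networks," *Automatica*, vol. 110, 2019.

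[8] G. Kalai, E. Nevo, and I. Novik, "Bipartite rigidity," *Trans. Amer. Math. Soc.*, vol. 368, 2016.

[9] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[10] F. J. Király, L. Theran, and R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[11] P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang, and S. Yekhanin, "Maximally recoverable codes for grid-like topologies," in *Proc. ACM-SIAM SODA*, 2017.

[12] J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, "Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes," arXiv:2405.00778, 2024.

[13] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, vol. 4, 1989.

[14] D. I. Bernstein, "Completion of tree metrics and rank 2 matrices," *Linear Algebra Appl.*, vol. 533, 2017.

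[15] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards B*, vol. 71, 1967.

[16] V. Kabanets and R. Impagliazzo, "Derandomizing polynomial identity tests means proving circuit lower bounds," *Comput. Complexity*, vol. 13, 2004.

[17] S. Hosoe and K. Matsumoto, "On the irreducibility condition in the structural controllability theorem," *IEEE Trans. Automat. Control*, vol. 24, 1979.

[18] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

[19] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math., vol. 1346, 1988.
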